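\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{\sffamily Right angles and rates of convergence\\
for firmly nonexpansive iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
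\maketitle

\begin{abstract}
The steps of a proximal point sequence can be perpendicular to its errors.
Bauschke, Krishan Lal, and Wang observed this for plane rotations, where the
convergence is linear, and for a shift on $\ell^2$, where the error decays like
$n^{-1/4}$. We ask what a right angle implies about the rate when the operator
is an arbitrary firmly nonexpansive mapping. Exact right angles force linear
convergence in every finite dimension. If the angle merely tends to a right
angle, then the answer depends on the dimension. In $\RR^2$, the error decays
faster than every power of $n$. In $\RR^3$, it can decay arbitrarily slowly, yet
it is never of the exact order of a power. In $\RR^4$, every power occurs.
\end{abstract}

\section{Introduction}

A sequence $(x_n)_\nnn$ converging to a point $\bar z$ comes with two sequences
of directions: those of the steps $x_n-x_{n+1}$ and those of the errors
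$x_n-\bar z$. Rockafellar \cite{Rock} studied their cluster points for the
proximal point algorithm. Bauschke, Krishan Lal, and Wang \cite{BKW} showed that,
for every Fej\'er monotone sequence, both sets of cluster points lie in a polar
cone determined by the target set, and Arakcheev and Bauschke
\cite[Section~5]{AB} extended this to Fej\'er* monotone sequences. These results
locate each of the two directions. Our subject is the angle between them.

In all the examples of \cite{BKW}, this angle is a right angle:
$x_n-x_{n+1}\perp x_{n+1}-\bar z$. The planar sequences of
\cite[Example~4.2]{BKW} converge linearly, whereas the averaged right shift on
$\ell^2$ of \cite[Example~5.2]{BKW} has $\|x_n-\bar z\|\sim(\pi n)^{-1/4}$. All
these operators are linear, and a convergent linear iteration in finite
dimensions cannot be so slow. This suggests the following question.
\begin{quote}
\emph{Can a nonlinear resolvent on $\RR^d$ imitate the shift, converging like a
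power of $n$ while its steps are exactly or asymptotically perpendicular to its
errors?}
\end{quote}
We show that exact right angles make this impossible in every $\RR^d$, and that
with asymptotic right angles it is possible precisely when $d\geq4$. The
obstructions for $d=2$ and $d=3$ are of different kinds. In the plane, the
convergence must be faster than every power. In three dimensions, there is no
bound on the rate at all, and still no power law can occur.

Earlier work on rates for general resolvents concerns mainly the length of the
steps, which is $O(n^{-1/2})$ by Br\'ezis and Lions \cite{BL} and $o(n^{-1/2})$
by Davis and Yin \cite{DY}. The latter authors also show that Douglas--Rachford
iterates can converge arbitrarily slowly in infinite dimensions. Gu and Yang
\cite{GY} found the exact worst case for a prescribed number of iterations; it
is attained by one of the right-angled planar sequences just mentioned. We are
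not aware of previous results that deduce a rate for a nonlinear operator from
the orthogonality of steps and errors.

Section~\ref{s:aux} collects some tools. Section~\ref{s:fast} treats exact right
angles and the plane. The most difficult result, which excludes power laws in
$\RR^3$, occupies Section~\ref{s:three}. The examples in $\RR^3$ and $\RR^4$ are
constructed in Sections~\ref{s:slow} and~\ref{s:four}.

We use the terminology of \cite{BC}. In what follows,
\[
\boxed{\text{$X$ is a real Hilbert space.}}
\]
A mapping $T\colon X\to X$ is \emph{firmly nonexpansive} if
$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\leq\|x-y\|^2$ for all $x,y$; equivalently, $T$
is the resolvent $J_A=(\Id+A)^{-1}$ of a maximally monotone operator $A$. We
translate the limit to the origin and discard finite convergence. Thus, by an
\emph{orbit} we always mean a sequence such that
\[
\boxed{\text{$x_{n+1}=Tx_n$ for some firmly nonexpansive $T\colon X\to X$,
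\quad $0\neq x_n\to0$.}}
\]
Then $T0=0$ and $x_{n+1}\neq x_n$. We write
\[
d_n:=x_n-x_{n+1},\quad v_n:=\|d_n\|,\quad r_n:=\|x_n\|,\quad
\omega_n:=\frac{v_n}{r_{n+1}},\quad D(n,h):=\|x_n-x_{n+h}\|,
\]
and we measure the angle by its cosine
\[
\boxed{c_n:=\scal{\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}}{\frac{x_{n+1}}{\|x_{n+1}\|}}.}
\]
The notation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two
positive constants, and $t_+:=\max\{t,0\}$. We identify $\RR^2$ with $\CC$, where
$\scal{z}{z'}=\operatorname{Re}(z\overline{z'})$.

\section{Auxiliary results}\label{s:aux}

Kirszbraun's theorem \cite{Kir} says that a nonexpansive mapping from a subset of
$\RR^d$ into $\RR^d$ has a nonexpansive extension to $\RR^d$. Applied to
$x_n\mapsto2x_{n+1}-x_n$, it gives the following criterion. Prescribing an orbit
first and extending afterwards is an established way of building examples; see
\cite{GL} and \cite{BT}.

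\begin{fact}[\textbf{Kirszbraun}]\label{f:ext}
A sequence in $\RR^d\smallsetminus\{0\}$ that converges to $0$ is an orbit if and
only if
\begin{equation}\label{e:firm}
(\forall n,m\in\NN)\quad
\|x_{n+1}-x_{m+1}\|^2+\|d_n-d_m\|^2\leq\|x_n-x_m\|^2;
\end{equation}
equivalently,
\begin{equation}\label{e:mono}
(\forall n,m\in\NN)\quad \scal{d_n-d_m}{x_{n+1}-x_{m+1}}\geq0.
\end{equation}
\end{fact}

Of course, \eqref{e:firm} and \eqref{e:mono} hold for orbits in every Hilbert
space.

\begin{lemma}\label{l:basic}
Every orbit has the following properties.
\begin{enumerate}
\item $r_n$, $v_n$, and $D(n,h)$ are nonincreasing in $n$, and
$D(n,h)\leq\min\{hv_n,2r_n\}$.
\item $c_n\geq0$ and $r_n^2-r_{n+1}^2=v_n^2+2c_nv_nr_{n+1}$.
\item $\|d_n-d_{n+1}\|^2\leq v_n^2-v_{n+1}^2$; in particular,
$\scal{d_n}{d_{n+1}}>0$.
\item If $h\geq1$ and $D(n,h)\leq hv_n/2$, then $v_n\leq8h(v_n-v_{n+h})$.
\end{enumerate}
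\end{lemma}
\begin{proof}
(i): Use nonexpansiveness, $T0=0$, and the triangle inequality.
(ii): Expand $\|x_{n+1}+d_n\|^2$, and apply firm nonexpansiveness to $x_n$ and $0$.
(iii): Take $m=n+1$ in \eqref{e:firm}.
(iv): The mean of $d_n,\dots,d_{n+h-1}$ has norm at most $v_n/2$, so
$\|d_{n+i}-d_n\|\geq v_n/2$ for some $i<h$. By Cauchy--Schwarz and (iii),
$v_n^2/4\leq h(v_n^2-v_{n+h}^2)\leq2hv_n(v_n-v_{n+h})$.
\end{proof}

Given continuous functions $g,k\colon[0,\infty)\to\RR$ that vanish at $0$, define
the continuous operator
\[
A_{g,k}\colon\CC\to\CC\colon z\mapsto\big(g(|z|)+\ii k(|z|)\big)\frac z{|z|},
\qquad A_{g,k}(0):=0.
\]

\begin{lemma}\label{l:radial}
The following hold.
\begin{enumerate}
\item Suppose that $g$ is nondecreasing and that, outside a finite set, $g$ and
$k$ are continuously differentiable with $4gg'\geq r(k'-k/r)^2$. Then $A_{g,k}$
is monotone.
\item Suppose that $A_{g,k}$ is monotone and vanishes only at $0$. Then the
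iterates of its resolvent, started at any $x_0\neq0$, form an orbit. With $g$
and $k$ evaluated at $r_{n+1}$, we have
\[
r_n^2=(r_{n+1}+g)^2+k^2,\qquad v_n^2=g^2+k^2,\qquad c_n=g/v_n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): In the polar frame, the symmetric part of the Jacobian has diagonal entries
$g'$ and $g/r$ and off-diagonal entry $(k'-k/r)/2$. It is therefore positive
semidefinite off the origin and finitely many circles. A segment meets this
exceptional set in finitely many points, and monotonicity follows by continuity.

(ii): A continuous monotone operator on $\CC$ is maximally monotone, and the
proximal point algorithm converges to its zero \cite[Chapters~20 and~23]{BC}.
The remaining assertions follow from $x_n=x_{n+1}+A_{g,k}x_{n+1}$.
\end{proof}

Finally, we recall the screw lines of $\RR^3$.

\begin{fact}[\textbf{von Neumann--Schoenberg}]\label{f:screw}
{\rm(See \cite{vNS}.)}
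Let $\xi\colon[0,\infty)\to\RR^3$ be continuous and nonconstant, and suppose that
$\|\xi(s+a)-\xi(s)\|$ depends only on $a$. Then $\xi$ runs at constant speed
along a line, a circle, or a circular helix.
\end{fact}

Indeed, the shifts $\xi(s)\mapsto\xi(s+t)$ extend uniquely to isometries of the
affine hull of $\xi$, and these embed in a continuous one-parameter group.

\section{Rates forced by right angles}\label{s:fast}

We begin with exact right angles. The first part of the next result shows that
the weak convergence of the normalized errors in \cite[Example~5.2]{BKW} has
nothing to do with linearity.

\begin{theorem}\label{t:exact}
Let $(x_n)_\nnn$ be an orbit such that $c_n=0$ for every $n$.
\begin{enumerate}
\item Along every subsequence on which $r_{m+1}/r_m\to1$, we have
$x_m/r_m\rightharpoonup0$.
\item If $X$ is finite-dimensional, then $\sup_nr_{n+1}/r_n<1$.
\end{enumerate}
\end{theorem}
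\begin{proof}
(i): By Lemma~\ref{l:basic}(ii), $r_m^2=(1+\omega_m^2)r_{m+1}^2$. Along the
subsequence, $\omega_m\to0$, and hence $x_m/r_m-x_{m+1}/r_{m+1}\to0$. Let $u$ be
a weak cluster point of $x_m/r_m$ along it. Since $c_n=c_m=0$, inequality
\eqref{e:mono} gives
\[
\scal{d_n}{x_{m+1}}\leq-\scal{d_m}{x_{n+1}}\leq v_mr_{n+1}.
\]
Divide by $r_{m+1}$ and pass to the limit to get $\scal{d_n}{u}\leq0$ for every
$n$. Summing over $n\geq m$ yields $\scal{x_m}{u}\leq0$ for every $m$. Therefore
$\|u\|^2\leq0$.

(ii): Each ratio is less than $1$. By (i), no subsequence of the ratios tends
to $1$.
\end{proof}

The next consequence needs no regularity assumption on the cones.

\begin{corollary}
Let $K_1,K_2$ be closed convex cones in $\RR^d$ with projectors $P_1,P_2$, and let
$T:=\frac12\Id+\frac12(2P_2-\Id)(2P_1-\Id)$ be their Douglas--Rachford operator.
If $T^nx_0\to0$, then the convergence is finite or Q-linear.
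\end{corollary}
\begin{proof}
The operator $T$ is firmly nonexpansive. By Moreau's decomposition, each
$2P_i-\Id$ preserves norms. Hence $4\scal{Tx}{x-Tx}=\|x\|^2-\|2Tx-x\|^2=0$, and
Theorem~\ref{t:exact}(ii) applies.
\end{proof}

From now on, we assume only that $c_n\to0$.

\begin{theorem}\label{t:plane}
Let $(x_n)_\nnn$ be an orbit in $\RR^2$ such that $c_n\to0$. Then
$r_n=O(n^{-\alpha})$ for every $\alpha>0$.
\end{theorem}
\begin{proof}
Write $d_n=\lambda_nx_{n+1}$ with $\lambda_n=a_n+\ii b_n$. Then
$|\lambda_n|=\omega_n$, $a_n=c_n\omega_n$, and $x_n=(1+\lambda_n)x_{n+1}$. For
$l\geq n$, put $\phi_{n,l}:=\arg(x_{l+1}/x_{n+1})$. In \eqref{e:mono} for the pair
$n,l$, the imaginary parts of $\lambda_n,\lambda_l$ contribute
$-(b_n-b_l)r_{n+1}r_{l+1}\sin\phi_{n,l}$, and the real parts contribute at most
$2r_{n+1}(a_nr_{n+1}+a_lr_{l+1})$. Thus
\begin{equation}\label{e:sector}
(b_n-b_l)\sin\phi_{n,l}\leq2a_n\frac{r_{n+1}}{r_{l+1}}+2a_l.
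\end{equation}
Fix $\alpha>0$, set $\kappa:=e^{-4\pi}/24$ and $Q:=\kappa^{-2\alpha}$, and take
$n_0$ such that $c_n\leq e^{-4\pi}/(20Q)$ for $n\geq n_0$. We claim that
\begin{equation}\label{e:claim}
n_0\leq n\leq m\ \text{ and }\ r_m\geq r_{n+1}/Q
\quad\Longrightarrow\quad\omega_m\geq\kappa\min\{\omega_n,1\}.
\end{equation}

Let $l\geq m$ be the first index, possibly $\infty$, such that
\[
\omega_l\geq\tfrac1{10}\qquad\text{or}\qquad
\operatorname{sign}(b_n)\sin\phi_{n,l}\geq\tfrac12.
\]
For $m\leq i<l$, the argument of $\lambda_i$ is within $\arcsin\frac1{10}$ of
$\pm\pi/2$, and
\[
\omega_i/2\leq|\arg(1+\lambda_i)|\leq\arcsin\tfrac1{10}.
\]
The quotient $d_{i+1}/d_i=\lambda_{i+1}/(\lambda_i(1+\lambda_{i+1}))$ has positive
real part by Lemma~\ref{l:basic}(iii), so all these $b_i$ have the same sign.
Hence the points $x_{i+1}$, $m\leq i<l$, turn around the origin in one direction,
by small angles, and avoid a sector of opening $2\pi/3$. It follows that
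$\sum_{m\leq i<l}|\arg(1+\lambda_i)|\leq2\pi$, and so
$\sum_{m\leq i<l}\omega_i\leq4\pi$. Since $r_i\leq(1+\omega_i)r_{i+1}$ and
$r_i\to0$, the index $l$ is finite and $r_l\geq e^{-4\pi}r_m$. Note also that
$\omega_m\geq v_l/r_m$.

\emph{Case 1: $\omega_l\geq1/10$.} Then $r_l\leq r_{l+1}+v_l\leq11v_l$, which
gives $\omega_m\geq e^{-4\pi}/11$.

\emph{Case 2: $\omega_l<1/10$.} Then $r_{l+1}\geq e^{-4\pi}r_m/2$, and
\eqref{e:sector} yields
\[
\tfrac12|b_n|-\omega_l\leq4e^{4\pi}Qc_n\omega_n+2\omega_l
\leq\tfrac15\omega_n+2\omega_l.
\]
As $|b_n|\geq\frac9{10}\omega_n$, we obtain $\omega_l\geq\omega_n/12$. Therefore
$\omega_m\geq\omega_lr_{l+1}/r_m\geq\kappa\omega_n$. This proves \eqref{e:claim}.

Now let $n_{j+1}>n_j$ be the largest $m$ such that $r_m\geq r_{n_j+1}/Q$. For
$n_j<m\leq n_{j+1}$, induction and \eqref{e:claim} give
\[
\omega_m\geq\kappa^{j+1}\min\{\omega_{n_0},1\}\qquad\text{and}\qquad
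r_m\leq Q^{-j}r_0.
\]
Hence $\omega_m^2\geq\gamma r_m^{1/\alpha}$ for some $\gamma>0$ and all $m>n_0$.
By Lemma~\ref{l:basic}(ii), there is $\gamma'>0$ such that
\[
r_{m+1}^{-1/\alpha}\geq r_m^{-1/\alpha}\big(1+\gamma r_m^{1/\alpha}\big)^{1/(2\alpha)}
\geq r_m^{-1/\alpha}+\gamma'.
\]
Summing gives $r_m=O(m^{-\alpha})$.
\end{proof}

The conclusion cannot be improved to linear convergence.

\begin{example}
Set $s(r):=\max\{1,\log(1/r)\}$, $g(r):=r/s(r)^2$, and $k(r):=r/s(r)$. The orbits
of the resolvent of $A_{g,k}$ satisfy $c_n\to0$ and $\log(1/r_n)\sim(9n/2)^{1/3}$.
\end{example}
\begin{proof}
We have $g'\geq s^{-2}$ and $|k'-k/r|\leq s^{-2}$, so Lemma~\ref{l:radial}
applies. With $s_n:=s(r_n)\to\infty$, it gives $c_n\leq1/s_{n+1}$ and
$s_{n+1}-s_n\sim\frac32s_{n+1}^{-2}$. Thus $s_{n+1}^3-s_n^3\to9/2$.
\end{proof}

\section{No power laws in dimension three}\label{s:three}

\begin{theorem}\label{t:three}
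Let $(x_n)_\nnn$ be an orbit in $\RR^3$ such that $c_n\to0$. Then there is no
integer $k\geq2$ for which
\begin{equation}\label{e:regular}
0<\varliminf_{n\to\infty}\frac{r_{kn}}{r_n}\leq
\varlimsup_{n\to\infty}\frac{r_{kn}}{r_n}<1.
\end{equation}
In particular, there is no $\alpha>0$ such that $r_n\asymp n^{-\alpha}$.
\end{theorem}

The idea is that a counterexample would have to move on nearly closed circles,
possibly much smaller than $r_n$. In three dimensions these circles close up so
precisely that their period can grow only slowly. But a firmly nonexpansive orbit
with a short period loses its speed very quickly.

In the rest of this section, we suppose to the contrary that $c_n\to0$ and that
\eqref{e:regular} holds. Then, for some $A>0$,
\begin{equation}\label{e:H}
(\forall K\geq1)\ \sup_n\frac{r_n}{r_{Kn}}<\infty,\qquad
\frac{nv_n}{r_n}\to\infty,\qquad v_n\geq n^{-A}\ \text{ eventually},
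\end{equation}
where $K$ ranges over the integers. The first assertion follows from the left
inequality in \eqref{e:regular}. Together with
$mv_m^2/2\leq r_{\lfloor m/2\rfloor}^2$, a consequence of
Lemma~\ref{l:basic}(i)--(ii), it shows that $\omega_m\to0$. Hence
$r_m-r_{m+1}\leq(c_m+\omega_m)v_m=o(v_m)$, and so $r_n-r_{kn}=o(nv_n)$. The right
inequality in \eqref{e:regular} now gives the second assertion. The third follows
from the second, because the first bounds $r_n$ from below by a power of $n$.

\begin{lemma}[\textbf{closing up}]\label{l:close}
Let $B>0$, and let $N$ be sufficiently large. Suppose that a positive integer $L$
satisfies
\begin{equation}\label{e:star}
Lv_N\leq Br_N\qquad\text{and}\qquad D(N,L)\leq\tfrac12Lv_{2N}.
\end{equation}
Then there is a positive integer $P\leq2L$ such that
\[
Pv_{8N}\leq8r_N\qquad\text{and}\qquad D(8N,P)\leq\tfrac12Pv_{16N}.
\]
\end{lemma}
\begin{proof}
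Suppose that the conclusion fails for a sequence of pairs $(N,L)$ with
$N\to\infty$. All limits refer to this sequence, and we pass to subsequences
whenever convenient. Put $w:=v_{16N}$. By \eqref{e:H}, $r_N=o(Nw)$. We may thus
choose integers $L^*\geq L$ with $L^*/L\to\infty$ and $L^*v_N=o(Nw)$. Set
\[
\eta:=\frac{5r_N+2L^*v_N}{N}=o(w).
\]

\emph{Step 1: a good starting index.}
Let $q:=\frac1N\sum_{j=16N}^{17N-1}x_j$. As in the proof of Baillon's ergodic
theorem \cite{Bai}, we average the inequalities
$\|x_{m+1}-x_{j+1}\|^2\leq\|x_m-x_j\|^2$ over these $j$. For $m\geq N$, this gives
\begin{equation}\label{e:q}
\|x_{m+1}-q\|^2-\|x_m-q\|^2\leq\frac{\|x_{m+1}-x_{16N}\|^2}N\leq\eta r_N.
\end{equation}
Define
\[
\Phi(m):=r_m+L^*v_m+\sum_{h=1}^{L^*}\frac{D(m,h)}h+\frac{\|x_m-q\|^2}{r_N}.
\]
Then $\Phi\geq0$ and $\Phi(N)\leq\eta N$. Let $n$ minimize $\Phi(m)+\eta m$ over
$m\geq N$. Then $n\leq2N$ and $\Phi(n)-\Phi(n+\ell)\leq\eta\ell$ for all
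$\ell\in\NN$. The first three terms of $\Phi$ are nonincreasing, and by
\eqref{e:q} the last one grows by at most $\eta$ per step. Consequently, between
$n$ and $n+\ell$, each of the first three terms drops by at most $2\eta\ell$, and
the last one changes by at most $\eta\ell$. Therefore
\begin{subequations}
\begin{align}
r_n-r_{n+\ell}&\leq2\eta\ell,\label{e:ga}\\
v_n-v_{n+\ell}&\leq2\eta\ell/L^*,\label{e:gb}\\
\sum_{h=1}^{L^*}\frac{D(n,h)-D(n+\ell,h)}h&\leq2\eta\ell,\label{e:gc}\\
|\scal{x_{n+\ell}-x_n}{q}|&\leq3\eta\ell r_N,\label{e:gd}
\end{align}
\end{subequations}
where \eqref{e:gd} uses $2\scal xq=\|x\|^2+\|q\|^2-\|x-q\|^2$.

Put $v:=v_n\geq w$, and let $H$ be the least positive integer with
$D(n,H)\leq Hv/2$. By \eqref{e:star}, $2\leq H\leq L$.
Lemma~\ref{l:basic}(iv) with \eqref{e:gb}, and the minimality of $H$, give
\begin{equation}\label{e:Hv}
v\leq16\eta H\qquad\text{and}\qquad(H-1)v\leq4r_n.
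\end{equation}
Since $\eta=o(v)$, we have $H\to\infty$.

\emph{Step 2: rescaling.}
Let $\xi_N\colon[0,\infty)\to\RR^3$ be the piecewise affine curve with
\[
\xi_N(i/H)=\frac{x_{n+i}-x_n}{Hv}\qquad(i\in\NN).
\]
These curves are $1$-Lipschitz. We may assume that $\xi_N\to\xi$ locally
uniformly; then $\xi_N'\rightharpoonup\xi'$ in $L^2$ on bounded intervals. The
choice of $H$ shows that
\begin{equation}\label{e:xi}
\xi(0)=0,\qquad\|\xi(s)\|\geq s/2\ \text{ on }[0,1],\qquad\|\xi(1)\|=1/2.
\end{equation}
Fix $s,b>0$. In \eqref{e:gc}, take $\ell=\lfloor sH\rfloor$, keep only the terms
with $h\leq bH$, and use $1/h\geq1/(bH)$. After division by $Hv$, we find in the
limit that
\[
\int_0^b\big(\|\xi(a)-\xi(0)\|-\|\xi(s+a)-\xi(s)\|\big)\,da\leq0.
\]
The integrand is continuous and nonnegative, so it vanishes. Hence
Fact~\ref{f:screw} applies to $\xi$.

By \eqref{e:Hv}, $r_n/(Hv)$ is bounded away from $0$. If $-x_n/(Hv)$ converges to
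a point $\zeta$, then \eqref{e:ga} shows that $\xi$ lies on a sphere with centre
$\zeta$. If instead $r_n/(Hv)\to\infty$, then \eqref{e:ga} shows that $\xi$ lies in
the plane orthogonal to $\lim x_n/r_n$. In both cases,
\[
(m-n)/H\to s\quad\Longrightarrow\quad x_m/r_m\to\nu(s),
\]
where $\nu(s)$ is a continuous unit normal to this surface at $\xi(s)$. A proper
helix lies on no sphere and in no plane. Thus $\xi$ runs along a line or a circle,
at a constant speed $\sigma\in(0,1]$.

\emph{Step 3: the limit is a circle of unit speed.}
Put $u_m:=-d_m/v$; these vectors are the slopes of $\xi_N$. Suppose that
$(m-n)/H\to s>0$ and $u_m\to u$. Then $\|u\|=1$ by \eqref{e:gb}, and
$u\perp\nu(s)$ because $c_m\to0$. Average \eqref{e:mono}, for the pairs $m,m'$,
over all $m'$ with $(m'-n)/H$ in a given bounded interval $I\subseteq[0,\infty)$.
In the limit, we obtain $\int_I\scal{u-\xi'(t)}{\xi(s)-\xi(t)}dt\leq0$. As $I$ is
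arbitrary,
\[
(\forall t\geq0)\quad\scal{u-\xi'(t)}{\xi(s)-\xi(t)}\leq0.
\]
Dividing by $|s-t|$ and letting $t\to s$ from both sides gives
$u-\xi'(s)\perp\xi'(s)$. With the unit vector
$\beta(s):=\xi'(s)\times\nu(s)/\sigma$, we conclude that
$u=\xi'(s)\pm\sqrt{1-\sigma^2}\,\beta(s)$.

This applies to every such sequence of indices. Hence, uniformly for
$s=(m-n)/H\in[1,2]$,
\[
u_m=\xi'(s)\pm\sqrt{1-\sigma^2}\,\beta(s)+o(1),
\]
with a sign that may depend on $m$. By Lemma~\ref{l:basic}(iii) and \eqref{e:gb},
$\|u_{m+1}-u_m\|\to0$ uniformly in this range. If $\sigma<1$, then the sign is
therefore independent of $m$ for large $N$, which contradicts
$\xi_N'\rightharpoonup\xi'$. So $\sigma=1$.

Now \eqref{e:xi} excludes a line. Thus $\xi$ is a circle; let $p$ be its period,
and let $E$ be its plane, a linear subspace because $\xi(0)=0$. We have
\[
1<p<2.
\]
Indeed, $\xi$ does not vanish on $(0,1]$, and the ratio of chord to arc is at least
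$2/\pi>1/2$ for arcs not exceeding a semicircle.

\emph{Step 4: the period and three nearly constant distances.}
By \eqref{e:gc}, there are integers $a\in[H/4,H/2]$ and $a'\in[3H/4,H]$ such that
\begin{equation}\label{e:lags}
D(n,b)-D(n+3H,b)=O(\eta H)\qquad\text{for }b\in\{a,a'\}.
\end{equation}
Assume that $a/H\to\bar a$ and $a'/H\to\bar a'$. For $b\in\{a,a'\}$ and
$n\leq m\leq n+H$, set
\[
y_m^b:=x_{m+b}-x_m\qquad\text{and}\qquad\hat y_m^b:=y_m^b/\|y_m^b\|.
\]
Note that $\|y_m^b\|\asymp Hv$ uniformly in $m$. Since $\bar a<p/2$, the function
$s\mapsto\scal{\xi(\bar a)}{\xi(s)}$ changes sign at $s=p$. The steps of the orbit
after the index $n$ have length at most $v$, so we can choose an integer $P$ with
\begin{equation}\label{e:P}
P/H\to p\qquad\text{and}\qquad|\scal{\hat y_n^a}{x_{n+P}-x_n}|\leq v.
\end{equation}
Eventually $H<P\leq2(H-1)$. Thus $P\leq2L$ and, by \eqref{e:Hv},
$Pv_{8N}\leq8r_N$. Put
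\[
z_m:=x_{m+P}-x_m,\qquad\delta:=\|z_n\|,\qquad
\varepsilon:=\eta H+\frac{\delta^2}{Hv}.
\]
Then $\delta=o(Hv)$, and $\|z_m\|\leq\delta$ for all $m\geq n$. In particular,
$D(8N,P)\leq\delta$. To reach a contradiction, it therefore suffices to prove that
\begin{equation}\label{e:goal}
\delta=o(Hw).
\end{equation}

Set $f_b(m):=\scal{\hat y_m^b}{z_m}$ and $g_b(m):=\scal{\hat y_m^b}{z_{m+b}}$.
Expanding the norm to first order at $y_m^b$ and using \eqref{e:lags}, we get
\begin{align*}
D(m+P,b)&=\|y_m^b+z_{m+b}-z_m\|=D(n,b)+g_b(m)-f_b(m)+O(\varepsilon),\\
D(m,P+b)&=\|y_m^b+z_{m+b}\|=D(n,b)+g_b(m)+O(\varepsilon),\\
D(m+b,P-b)&=\|y_m^b-z_m\|=D(n,b)-f_b(m)+O(\varepsilon).
\end{align*}
The first line and \eqref{e:lags} show that $g_b(m)=f_b(m)+O(\varepsilon)$. The
left sides of the other two lines are nonincreasing in $m$, so
$g_b(m)\leq g_b(n)+O(\varepsilon)$ and $f_b(m)\geq f_b(n)-O(\varepsilon)$.
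Altogether,
\begin{equation}\label{e:const}
f_b(m)=f_b(n)+O(\varepsilon)\quad\text{and}\quad
g_b(m)=f_b(n)+O(\varepsilon)\qquad(n\leq m\leq n+H).
\end{equation}

\emph{Step 5: the direction transversal to $E$.}
If $w/v$ is bounded away from $0$, then \eqref{e:goal} follows from
$\delta=o(Hv)$. So assume that $w=o(v)$. We claim that, for $m\in\{n,n+a\}$, there
are unit vectors $e_m$ such that
\begin{equation}\label{e:third}
\lim e_m\notin E\qquad\text{and}\qquad\scal{e_m}{z_m}=O(\varepsilon).
\end{equation}

\emph{Case 1: $\nu(s)\notin E$ for every $s$.} Take $e_m:=x_m/r_m$. Since
$r_m/(Hv)$ is bounded away from $0$, we have
$r_{m+P}=r_m+\scal{e_m}{z_m}+O(\varepsilon)$. Now use \eqref{e:ga}.

\emph{Case 2: $\nu(s)\in E$ for some $s$.} Then the surface of Step~2 is a sphere
and $\xi$ is a great circle, with centre $\zeta$. By \eqref{e:H},
$r_{17N}\asymp r_N\asymp r_n\asymp Hv$. For $16N\leq j\leq17N$ and every $i$, we
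have
\[
\|x_{i+1}-x_j\|\leq\|x_i-x_j\|+w.
\]
Suppose that $x_j/(Hv)\to y$ for some such indices $j$. As $w=o(v)$, the function
$s\mapsto\|\xi(s)-\zeta-y\|$ is nonincreasing. It is also periodic, hence constant,
and so $y\in E^\perp$. Thus the points $x_j/(Hv)$, $16N\leq j\leq17N$, approach
the line $E^\perp$ uniformly. Their norms are bounded away from $0$, and
consecutive ones are at distance $o(1)$, so they all stay near the same half-line.
Hence $q/(Hv)$ converges to a nonzero vector of $E^\perp$. Take $e_m:=q/\|q\|$ and
use \eqref{e:gd}. This proves \eqref{e:third}.

\emph{Step 6: conclusion.}
By \eqref{e:P} and \eqref{e:Hv}, $f_a(n)=O(\varepsilon)$. According to
\eqref{e:const} and \eqref{e:third}, the inner products of $z_{n+a}$ with
\[
\hat y_n^a,\qquad\hat y_{n+a}^a,\qquad e_{n+a}
\]
are all $O(\varepsilon)$. The limits of the first two vectors span $E$, because
$\xi(0),\xi(\bar a),\xi(2\bar a)$ are distinct points of a circle. The three limits
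therefore form a basis of $\RR^3$, and $\|z_{n+a}\|=O(\varepsilon)$. Using
\eqref{e:const} again, we obtain
$f_{a'}(n)=f_{a'}(n+a)+O(\varepsilon)=O(\varepsilon)$. Hence the inner products of
$z_n$ with
\[
\hat y_n^a,\qquad\hat y_n^{a'},\qquad e_n
\]
are $O(\varepsilon)$ as well. Their limits also form a basis, because
$\xi(0),\xi(\bar a),\xi(\bar a')$ are distinct. Thus
$\delta=O(\varepsilon)=O(\eta H)+o(\delta)$. It follows that
$\delta=O(\eta H)=o(Hw)$, which is \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:three}]
Put $\kappa:=2^{-A-1}$ and $B:=\max\{1+4/\kappa,\ 8\sup_Nr_N/r_{8N}\}$. By
\eqref{e:H}, there are arbitrarily large $N_0$ with $v_{2N_0}\geq\kappa v_{N_0}$.
Take one beyond the threshold of Lemma~\ref{l:close}, and set
$L_0:=\lceil4r_{N_0}/v_{2N_0}\rceil$. Since $D(N_0,L_0)\leq2r_{N_0}$ and
$v_{N_0}\leq r_{N_0}$, the pair $(N_0,L_0)$ satisfies \eqref{e:star}. Repeated use
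of the lemma produces pairs $(N_j,L_j)$ satisfying \eqref{e:star}, with
\[
N_j=8^jN_0\qquad\text{and}\qquad L_j\leq2^jL_0.
\]
For $N_j\leq m\leq2N_j$, we have $D(m,L_j)\leq L_jv_m/2$. So
Lemma~\ref{l:basic}(iv) gives $v_{m+L_j}\leq(1-1/(8L_j))v_m$. Consequently, for
some $\gamma>0$ and all large $j$,
\[
v_{2N_j}\leq v_0\exp\Big(-\frac{\lfloor N_j/L_j\rfloor}{8L_j}\Big)
\leq v_0\exp(-\gamma2^j).
\]
This contradicts $v_{2N_j}\geq(2\cdot8^jN_0)^{-A}$. Finally, if
$r_n\asymp n^{-\alpha}$, then \eqref{e:regular} holds for every large $k$.
\end{proof}

\section{Arbitrarily slow convergence: a three-dimensional example}\label{s:slow}

One might expect Theorem~\ref{t:three} to hold because such orbits converge
quickly, as they do in the plane. This is not the case.

\begin{example}\label{ex:slow}
Let $(\varepsilon_n)_\nnn$ be a sequence of positive numbers tending to $0$. Then
there is an orbit in $\RR^3$ such that $c_n\to0$ and $r_n\geq\varepsilon_n$ for
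every $n$.
\end{example}
\begin{proof}
We first construct a planar orbit of infinite length. Set
$g_0(r):=\sqrt{(\log r)_+}$ and $k_0(r):=(r-1)_+$. For $r>1$, we have
$4g_0g_0'=2/r$ and $r(k_0'-k_0/r)^2=1/r$, so $A_{g_0,k_0}$ is monotone by
Lemma~\ref{l:radial}(i). Since $g_0(r)/k_0(r)\to0$ as $r\to\infty$, we can choose
positive numbers $\rho_j$ with $\rho_0=1$, $\rho_{j+1}\leq\rho_j/4$, and
\[
g_0(r)\leq\rho_jk_0(r)\qquad\text{whenever }r\geq\rho_j/(2\rho_{j+1}).
\]
Define
\[
g(r):=\sum_{j\geq1}\rho_j^2g_0(r/\rho_j)\qquad\text{and}\qquad
k(r):=\sum_{j\geq1}\rho_j^2k_0(r/\rho_j).
\]
Both series converge locally uniformly, and both sums are at most
$r\sum_{\rho_j<r}\rho_j$. The operator
$A_{g,k}=\sum_j\rho_j^2A_{g_0,k_0}(\cdot/\rho_j)$ is monotone and vanishes only at
$0$. Let $(z_n)_\nnn$ be an orbit of its resolvent, and put $u_n:=|z_n-z_{n+1}|$.
By Lemma~\ref{l:radial}(ii), $|z_{n+1}|/|z_n|\to1$.

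If $r:=|z_{n+1}|\in[\rho_j/2,\rho_j]$, then $g(r)\leq\rho_jk(r)$ and
$k(r)\leq\rho_jr$. Hence
\[
|z_n|-|z_{n+1}|\leq g(r)+\frac{k(r)^2}{2r}\leq2\rho_ju_n.
\]
For large $j$, the left sides add up to at least $\rho_j/4$ over these $n$, so the
corresponding $u_n$ add up to at least $1/8$. The intervals $[\rho_j/2,\rho_j]$ are
disjoint, and thus $\ell_n:=\sum_{m<n}u_m\to\infty$.

We now add a third coordinate. Put
$\varepsilon_n':=\max\{\varepsilon_n,|z_n|^{1/2}\}$ and $M:=\max_n\varepsilon_n'$.
Choose $0<S_j\uparrow\infty$ such that $\varepsilon_n'\leq2^{-j}M$ whenever
$\ell_n\geq S_j$, and define
\[
F(s):=M\sum_{j\geq1}2^{1-j}(2-s/S_j)_+,\qquad h_n:=F(\ell_n),\qquad
x_n:=(z_n,h_n)\in\CC\times\RR.
\]
The function $F$ is convex and decreases to $0$, and $h_n\geq\varepsilon_n'$. By
convexity, $h_n-h_{n+1}=\sigma_nu_n$ with $\sigma_n\downarrow0$. Both $h_{n+1}$ and
$h_n-h_{n+1}$ are therefore nonincreasing, so $(h_n)_\nnn$ satisfies
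\eqref{e:mono}. So does $(z_n)_\nnn$, and hence $(x_n)_\nnn$ is an orbit by
Fact~\ref{f:ext}. Finally, $r_n\geq h_n\geq\varepsilon_n$ and
\[
0\leq c_n\leq\frac{u_n|z_{n+1}|+\sigma_nu_nh_{n+1}}{u_nh_{n+1}}
\leq|z_{n+1}|^{1/2}+\sigma_n\to0.\qedhere
\]
\end{proof}

\section{Every power law: a four-dimensional example}\label{s:four}

In $\RR^4=\CC^2$ there is room for two rotations at once. While one of them keeps
the orbit moving, the other can be stopped and replaced by a slower one. This
circumvents Lemma~\ref{l:close}.

\begin{example}\label{ex:four}
For every $\alpha>0$, there is an orbit in $\RR^4$ such that $c_n\to0$ and
$r_n\asymp n^{-\alpha}$.
\end{example}
\begin{proof}
We construct a curve and sample it at the integers. The letters $c$ and $C$ denote
positive constants that do not depend on indices or times.

\emph{Step 1: the curve.}
Choose $\psi\in(0,1)$ with $1-\psi<\alpha$, and then $\varphi\in(0,\psi)$ so close
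to $\psi$ that
\begin{equation}\label{e:param}
1-\varphi<\alpha\qquad\text{and}\qquad\psi-\varphi<\alpha(1-\psi).
\end{equation}
Set
\[
t_j:=e^{j^2},\qquad\Lambda_j:=t_{j+1}/t_j=e^{2j+1},\qquad
s_j:=t_j\Lambda_j^{\psi},\qquad\theta_j:=t_j^{-1}\Lambda_j^{-\varphi}.
\]
We use only large indices $j$, so that $2t_j\leq s_j\leq t_{j+1}/8$. For $t\geq0$,
define
\[
\rho_j(t):=(t+t_j)^{-\alpha}\Big(1+\frac t{t_{j+1}}\Big)^{-1/\psi}
\Big(1-\frac t{2s_{j+1}}\Big)_+^2.
\]
Each factor is nonnegative, nonincreasing, and convex; hence so is $\rho_j$.
Moreover, $\rho_j'$ is Lipschitz, and
\begin{equation}\label{e:rho}
|\rho_j^{(l)}(t)|\leq C(t+t_j)^{-\alpha-l}\qquad(l=0,1,2).
\end{equation}
Here and below, bounds on second derivatives hold almost everywhere. Let $\tau_j$
be the $C^1$ function with $\tau_j(t)=t$ for $t\geq8s_{j-1}$ whose derivative
vanishes on $[0,4s_{j-1}]$ and is affine on $[4s_{j-1},8s_{j-1}]$. Put
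\[
z_j(t):=\rho_j(\tau_j(t))\,e^{\ii\theta_j\tau_j(t)},\qquad
x(t):=\Big(\sum_{j\text{ even}}z_j(t),\ \sum_{j\text{ odd}}z_j(t)\Big)\in\CC^2.
\]
Since $\theta_j\leq1/t_j$, we have
\begin{equation}\label{e:z}
|z_j|\leq t_j^{-\alpha},\qquad|z_j'|\leq Ct_j^{-\alpha-1},\qquad
|z_j''|\leq Ct_j^{-\alpha-1}/s_{j-1}.
\end{equation}
In particular, $x$ is $C^1$ with a Lipschitz derivative.

At a given time $t$, call the index $j$ \emph{waiting} if $t<8s_{j-1}$,
\emph{active} if $8s_{j-1}\leq t<2s_{j+1}$, and \emph{finished} otherwise. Finished
terms vanish on $[t,\infty)$. If $j$ is active, then $j-2,j-4,\dots$ are finished,
while $j+2,j+4,\dots$ are waiting and their terms are constant on $[0,4s_{j+1}]$.

\emph{Step 2: the speed of rotation.}
Let $G_j(t):=\theta_jt\min\{1,(t_{j+1}/t)^{1/\psi}\}$. Then
\[
\theta_j\rho_j(t)\leq G_j(t)t^{-\alpha-1}\ \text{ for }t>0,\qquad
\theta_j\rho_j(t)\geq cG_j(t)t^{-\alpha-1}\ \text{ for }s_j\leq t\leq s_{j+1}.
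\]
On each side of $t_{j+1}$, the function $G_j$ is a multiple of a power of $t$, and
\[
G_j(s_j)=\Lambda_j^{\psi-\varphi},\qquad G_j(t_{j+1})=\Lambda_j^{1-\varphi},\qquad
G_j(s_{j+1})\asymp\Lambda_j^{\psi-\varphi}.
\]
Checking the endpoints and using \eqref{e:param}, we obtain, as $j\to\infty$,
\begin{align}
\inf_{s_j\leq t\leq s_{j+1}}t^{\alpha+1}\theta_j\rho_j(t)
&\geq c\Lambda_j^{\psi-\varphi}\to\infty,\label{e:fast}\\
\sup_{0<t\leq2s_{j+1}}t^{2\alpha+1}\theta_j\rho_j(t)\,t_{j+2}^{-\alpha}
&\leq C\big(\Lambda_j^{1-\varphi-\alpha}
+\Lambda_j^{\psi-\varphi-\alpha(1-\psi)}\big)\to0.\label{e:small}
\end{align}

\emph{Step 3: monotonicity.}
Let $u\geq t$ and $\mu:=\min\{1,(u-t)/t\}$. We claim that, for large $t$,
\begin{equation}\label{e:slack}
-\scal{x'(t)-x'(u)}{x(t)-x(u)}\geq ct^{-2\alpha-1}\mu^2.
\end{equation}
Classify the indices at time $t$, and let $y$ be the part of $x$ formed by the
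waiting terms. We expand the left side of \eqref{e:slack} bilinearly. All estimates
are uniform in $u$ as $t\to\infty$.

The diagonal contribution of an active index $j$ equals
\[
\big(\rho_j'(u)-\rho_j'(t)\big)\big(\rho_j(t)-\rho_j(u)\big)
-\big(\rho_j'(t)\rho_j(u)+\rho_j'(u)\rho_j(t)\big)\big(1-\cos(\theta_j(u-t))\big).
\]
This is at least the first product, which is nonnegative. The index $j$ with
$t_j\leq t<t_{j+1}$ is active. For it, the last two factors of $\rho_j$ are bounded
away from $0$ on $[t,2t]$. So the product rule gives $-\rho_j'\geq ct^{-\alpha-1}$
and $\rho_j''\geq ct^{-\alpha-2}$ there, and this index contributes at least
$ct^{-2\alpha-1}\mu^2$.

If $j$ is waiting, then $s_{j-1}>t/8$ and $t_j/t\geq\Lambda_{j-1}^{1-\psi}/8$. By
\eqref{e:z},
\begin{equation}\label{e:wait}
\sup\|y^{(l)}\|=o(t^{-\alpha-l})\qquad(l=0,1,2).
\end{equation}
Hence the diagonal contribution of $y$ is $o(t^{-2\alpha-1}\mu^2)$.

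Distinct active terms lie in different coordinates. It remains to consider the
cross terms between an active $z_j$ and $z_{j+2}+z_{j+4}+\cdots$. They vanish if
$u\leq4s_{j+1}$. If $u>4s_{j+1}$, then $\mu=1$ and $z_j(u)=z_j'(u)=0$, so their
absolute value is at most
\begin{equation}\label{e:cross}
C|z_j'(t)|\,t_{j+2}^{-\alpha}+C|z_j(t)|\,t_{j+2}^{-\alpha-1}=o(t^{-2\alpha-1}).
\end{equation}
Here we used $|z_j'(t)|\leq|\rho_j'(t)|+\theta_j\rho_j(t)$, together with
\eqref{e:rho}, \eqref{e:small}, and $t_{j+2}/t\to\infty$. This proves
\eqref{e:slack}.

\emph{Step 4: sampling.}
Let $t_j\leq t<t_{j+1}$. All indices below $j-1$ are finished, and
$t_{j-2}=t^{1-o(1)}$. Thus \eqref{e:z} gives
\begin{equation}\label{e:crude}
\sup_{[t,\infty)}\|x'\|\leq t^{-\alpha-1+o(1)}\qquad\text{and}\qquad
\sup_{[t,\infty)}\|x''\|\leq t^{-\alpha-2+o(1)}.
\end{equation}
Hence $\|x'(t)-x'(u)\|^2\leq t^{-2\alpha-2+o(1)}\mu^2$. Comparing with
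\eqref{e:slack}, we find that, for all large $t$ and all $h\geq0$,
\[
\frac d{dt}\|x(t)-x(t+h)\|^2\leq-\|x'(t)-x'(t+h)\|^2.
\]
Integrate over $[n,n+1]$ and apply Jensen's inequality. It follows that
$x_n:=x(n)$ satisfies \eqref{e:firm} for all large $n$ and $m$.

By \eqref{e:rho} and \eqref{e:wait}, $\|x(t)\|\leq Ct^{-\alpha}$. For
$t_j\leq t<t_{j+1}$, the coordinate containing $z_j$ has modulus at least
$\rho_j(t)-o(t^{-\alpha})\geq ct^{-\alpha}$. So $r_n\asymp n^{-\alpha}$, and a tail
of the sequence is an orbit by Fact~\ref{f:ext}.

\emph{Step 5: the angle.}
For an active index, $\scal{z_j'(t)}{z_j(t)}=\rho_j'(t)\rho_j(t)$. Combined with
\eqref{e:rho}, \eqref{e:wait}, and \eqref{e:cross}, this yields
$|\scal{x'(t)}{x(t)}|\leq Ct^{-2\alpha-1}$. Hence
$r_n^2-r_{n+1}^2\leq Cn^{-2\alpha-1}$. On $[s_j,s_{j+1}]$, the term $z_j$ is the only
one that moves in its coordinate, so $\|x'(t)\|\geq\theta_j\rho_j(t)$. By
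\eqref{e:fast} and \eqref{e:crude}, $n^{\alpha+1}v_n\to\infty$. Finally,
Lemma~\ref{l:basic}(ii) gives
\[
0\leq c_n\leq\frac{r_n^2-r_{n+1}^2}{2v_nr_{n+1}}
\leq\frac C{n^{\alpha+1}v_n}\to0.\qedhere
\]
\end{proof}

By Fact~\ref{f:ext}, an orbit in $\RR^d$ is also an orbit in every larger Euclidean
space. Theorem~\ref{t:exact}, Theorem~\ref{t:three}, and Example~\ref{ex:four}
therefore answer the question of the introduction.

\begin{corollary}
Let $\alpha>0$. There is an orbit in $\RR^d$ with $\|x_n\|\asymp n^{-\alpha}$ and
$c_n\to0$ if and only if $d\geq4$. In no finite dimension can such an orbit have
$c_n=0$ for every $n$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AB}
A.~Arakcheev and H.~H. Bauschke,
Fej\'er and Fej\'er* monotonicity: new results and limiting examples,
arXiv:2512.17039, 2025.

\bibitem{Bai}
J.-B. Baillon,
Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un
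espace de Hilbert,
\emph{C. R. Acad. Sci. Paris S\'er. A} 280 (1975), 1511--1514.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{BKW}
H.~H. Bauschke, M.~Krishan Lal, and X.~Wang,
Directional asymptotics of Fej\'er monotone sequences,
arXiv:2106.15037v1, 2021.

\bibitem{BT}
H.~H. Bauschke and T.~T. Tung,
Ces\`aro means of firmly nonexpansive iterates need not converge strongly,
arXiv:2605.25491, 2026.

\bibitem{BL}
H.~Br\'ezis and P.-L. Lions,
Produits infinis de r\'esolvantes,
\emph{Israel J. Math.} 29 (1978), 329--345.

\bibitem{DY}
D.~Davis and W.~Yin,
Convergence rate analysis of several splitting schemes,
in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering},
Springer, 2016, 115--163.

\bibitem{GL}
A.~Genel and J.~Lindenstrauss,
An example concerning fixed points,
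\emph{Israel J. Math.} 22 (1975), 81--86.

\bibitem{GY}
G.~Gu and J.~Yang,
Optimal nonergodic sublinear convergence rate of proximal point algorithm for
maximal monotone inclusion problems,
arXiv:1904.05495, 2019.

\bibitem{Kir}
M.~D. Kirszbraun,
\"Uber die zusammenziehende und Lipschitzsche Transformationen,
\emph{Fund. Math.} 22 (1934), 77--108.

\bibitem{vNS}
J.~von Neumann and I.~J. Schoenberg,
Fourier integrals and metric geometry,
\emph{Trans. Amer. Math. Soc.} 50 (1941), 226--251.

\bibitem{Rock}
R.~T. Rockafellar,
Advances in convergence and scope of the proximal point algorithm,
\emph{J. Nonlinear Convex Anal.} 22 (2021), 2347--2374.

\end{thebibliography}

\end{document}
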